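\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cP{\mathcal{P}}
\newcommand\cT{\mathcal{T}}
\newcommand\M{\mathsf{M}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
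\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Limits of causal discovery under mean independence]
{Limits of causal discovery under order-dependent mean independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Linear Mean-Independent Acyclic Model (LiMIAM) of Mesters, Ribot, Seigal
and Zwiernik is learned by removing one source at a time, under the generic
assumption that only true sources pass a residual test. We show that
efficient recovery is lost in the worst case if this assumption is weakened
to identifiability. When exactly one order of the $p$ variables fits the
distribution, finding it takes $\Theta(p2^p)$ population source tests.
Recovery from samples, by any method, is NP-hard under randomized reductions.
This holds for bounded, well-conditioned models of bounded in-degree, in
which every wrong order violates a fourth-moment restriction by a constant
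and the disturbances split into independent triples. Under the same
regularity conditions, polynomial time suffices for independent pairs, and
more generally when each disturbance is mean independent of all earlier ones
jointly. Under both the pairwise and the joint condition, we determine
exactly which sets of causal orders can fit one distribution.
\end{abstract}

\maketitle

\section{Introduction}

A causal discovery method needs a model in which the distribution determines
the directed acyclic graph (DAG), and it needs a way to find that graph among
exponentially many candidates. The Linear Non-Gaussian Acyclic Model (LiNGAM)
of \citet{Shimizu2006} supplies both. When the disturbances are independent
and non-Gaussian, a variable is a source exactly when it is independent of
the residuals from regressing the other variables on it. DirectLiNGAM
\citep{Shimizu2011} therefore finds a causal order with $O(p^2)$ source tests
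and never has to undo a choice.

Independence excludes shared volatility, and recent work replaces it by
restrictions on moments or conditional means \citep{MZ2024,RSZ2025}. For
causal models, \citet{MRSZ2026} introduce LiMIAM, in which each disturbance
is mean independent of each earlier one. They prove generic identifiability,
and their algorithm DirectLiMIAM removes sources using a test of mean
independence. Its justification is a \emph{detectability} assumption, related
to the parental faithfulness of \citet{WD2020}: no variable other than a
source passes the test. Some assumption is needed, because elliptical
distributions fit every order. The weakest one could hope for is that the DAG
is identifiable. One might expect that a variable wrongly accepted as a
source would then be exposed a few steps later, so that a little backtracking
would repair the algorithm.

This paper shows that no efficient repair exists in the worst case. We prove
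two lower bounds. The first is unconditional: even if exactly one order fits,
finding it can require a constant fraction of all $p2^{p-1}$ possible source
tests (Theorem~\ref{thm:tests}). The second applies to every algorithm that
works from samples. Unless $\mathrm{NP}=\mathrm{RP}$, none runs in polynomial
time on a class of sparse, bounded, well-conditioned models in which each
wrong order violates a fourth-moment restriction by a constant
(Theorem~\ref{thm:hard}). Under the randomized exponential time hypothesis,
exponential time is needed. Polynomially many samples and time
$2^p\,\mathrm{poly}(p)$ suffice on this class, so the obstruction is
computational. The examples lie in or near the exceptional set of
\citet{MRSZ2026}, and do not conflict with their generic results.

The difficulty comes from conditioning on one disturbance at a time. The
simulations and the specification test of \citet[Sections~5
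and~6]{MRSZ2026} use a stronger condition, which we call \emph{sequential}:
each disturbance is mean independent of all earlier ones jointly. Under this
condition, detectability can be dropped if one removes sinks, and the class
above is learned in polynomial time (Theorem~\ref{thm:sink}). The two
conditions agree when the disturbances split into independent pairs, and our
hard instances use independent triples, so the threshold in the group size is
exact. We also characterize the sets of orders that can fit a distribution
under each condition; see Table~\ref{tab:summary}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
disturbances & orders that fit & finding one\\
\midrule
independent, non-Gaussian & linear extensions of a poset & $O(p^2)$ source tests\\
sequentially mean independent & chains of a convex geometry & $O(p^2)$ sink tests\\
LiMIAM & any set closed under splicing & $\Theta(p2^p)$ source tests\\
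\bottomrule
\end{tabular}
\medskip
\caption{Population results without genericity. The first row is due to
\citet{Shimizu2011}. The other two are proved here.}
\label{tab:summary}
\end{table}

Hardness of structure learning goes back to \citet{Chickering1996} and
\citet{CHM2004}. Their problem is to optimize a score or the size of a
Bayesian network. In ours, the data come from a correctly specified linear
model whose DAG is identified by the restrictions on its disturbances. The
combinatorial part of our reduction is a variant of polygraph acyclicity
\citep{Papadimitriou1979}. The new part is to produce such ordering
constraints from mean independence, with a unique solution and a constant
margin.

The positive result builds on ancestor regression \citep{SB2023}, which
correlates the coordinates of $\Sigma^{-1}X$ with nonlinear functions of the
variables under independent disturbances. Sink removal is familiar in models
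with independent noise \citep{Peters2014,ZHW2022}, and our greedy rule is the
scheduling rule of \citet{Lawler1973}. What we add is that, under the
sequential condition, any choice that passes the test can be completed to an
order that fits. \citet{SBM2026} find the opposite asymmetry between sources
and sinks for conditional-risk scores with identically distributed noise.

Section~\ref{sec:motivation} fixes notation and gives a three-variable
example. Section~\ref{sec:ident} characterizes the sets of orders that fit
and counts source tests. Section~\ref{sec:hard} proves the computational
lower bound, and Section~\ref{sec:alg} gives the algorithms.

\section{Motivation: false sources in an identifiable model}
\label{sec:motivation}

\subsection{Orders and source tests}

Let $X\in\R^p$, $p\ge2$, have mean zero and positive definite covariance
$\Sigma$. For $S\subseteq[p]$, let $V_S$ be the span of $\{X_i:i\in S\}$ in
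$L^2$, and let $V_S^\perp$ be its orthogonal complement in $V_{[p]}$. Write
$R_{j\mid S}$ for the projection of $X_j$ onto $V_S^\perp$, and abbreviate
$S\cup\{j\}$ to $S\cup j$. The following are Assumptions~3.9 and~3.12 of
\citet{MRSZ2026}.

\begin{assumption}[LiMIAM]\label{ass:limiam}
We have $X=BX+\varepsilon$, where the nonzero entries of $B$ define a DAG
$\cG$, and $\E[\varepsilon_j\mid\varepsilon_i]=0$ for all $j\ne i$ such that
$j$ is not an ancestor of $i$.
\end{assumption}

A \emph{step} is a pair $(S,j)$ with $j\notin S$. It \emph{passes} if
\[
\E[R_{i\mid S\cup j}\mid R_{j\mid S}]=0\qquad\text{for all }i\notin S\cup j.
\]
This is the source test that DirectLiMIAM applies to $j$ after removing $S$.
Steps with $|S|=p-1$ pass trivially.

\begin{assumption}[Detectability]\label{ass:detect}
Assumption~\ref{ass:limiam} holds. For each set $S$ closed under taking
parents in $\cG$, the step $(S,j)$ passes only if all parents of $j$ lie in
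$S$.
\end{assumption}

An order $\pi=(\pi_1,\dots,\pi_p)$ has prefixes
$S^\pi_k=\{\pi_1,\dots,\pi_k\}$ and steps $(S^\pi_{k-1},\pi_k)$. Regression
on predecessors gives $X=B^\pi X+\varepsilon^\pi$, with
$\varepsilon^\pi_{\pi_k}=R_{\pi_k\mid S^\pi_{k-1}}$. We call $\pi$
\begin{align*}
\text{\emph{compatible} if}\quad
&\E[\varepsilon^\pi_{\pi_l}\mid\varepsilon^\pi_{\pi_k}]=0
\quad\text{for all }k<l,\\
\text{\emph{sequentially compatible} if}\quad
&\E[\varepsilon^\pi_{\pi_l}\mid
\varepsilon^\pi_{\pi_1},\dots,\varepsilon^\pi_{\pi_{l-1}}]=0
\quad\text{for all }l.
\end{align*}
The second property implies the first. For a prefix $S$, the space
$V_S^\perp$ is spanned by the $\varepsilon^\pi_i$ with $i\notin S$, and also
by the $R_{i\mid S}$ with $i\notin S$. Hence an order is compatible if and
only if all its steps pass.

Under Assumption~\ref{ass:limiam} the disturbances are uncorrelated. Every
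topological order $\pi$ of $\cG$ therefore has $B^\pi=B$ and is compatible.
Conversely, a compatible order whose DAG is complete satisfies
Assumption~\ref{ass:limiam}.

We will use a classical criterion \citep{KLR1973}. For an integrable variable
$W$ and a random vector $U$,
\begin{equation}\label{eq:fourier}
\E[W\mid U]=0\quad\Longleftrightarrow\quad
\E[We^{\mathrm{i}t\cdot U}]=0\ \text{ for all }t.
\end{equation}
Indeed, the last expectation is the Fourier transform of the signed measure
$A\mapsto\E[W1_{U\in A}]$.

\subsection{A family of laws on three variables}

Let $\Sigma_0=I+\mathbf 1\mathbf 1^\top\in\R^{3\times3}$, and define
\[
\cE=\{x:x^\top\Sigma_0^{-1}x\le5\},\qquad
\psi(x)=(5-x^\top\Sigma_0^{-1}x)_+^5.
\]
For a homogeneous quartic $P$ in three variables, put
\[
f_P=\frac{1_{\cE}+P(\partial)\psi}{\vol(\cE)}.
\]
Under this law, mean independence is decided by a directional derivative of
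$P$.

\begin{lemma}\label{lem:triple}
There are $\delta_0,c_0>0$ with the following property. If all coefficients
of $P$ are at most $\delta_0$ in absolute value, then $f_P$ is the density of
a vector $\eta$ with mean zero and covariance $\Sigma_0$, and:
\begin{enumerate}
\item[(i)] the fourth cumulants satisfy
$\kappa_4(t\cdot\eta)\le-\tfrac12(t^\top\Sigma_0t)^2$ for all $t$;
\item[(ii)] if $t^\top\Sigma_0y=0$, then
$\E[(t\cdot\eta)^3(y\cdot\eta)]=c_0\,\partial_yP(t)$, and
$\E[y\cdot\eta\mid t\cdot\eta]=0$ if and only if $\partial_yP(t)=0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. For $q\in\R^3$ and small
$\delta>0$, take
\begin{equation}\label{eq:P}
P(t)=\delta\,t_1t_2t_3\,(q\cdot t).
\end{equation}
The residuals of $\eta$ along an order $(u,v,w)$ are
\begin{equation}\label{eq:res}
\eta_u,\qquad \eta_v-\tfrac12\eta_u,\qquad
\eta_w-\tfrac13(\eta_u+\eta_v),
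\end{equation}
with variances $2$, $3/2$ and $4/3$. The gradient of $P$ vanishes at each
coordinate vector, so all three first steps pass. At $t=e_v-e_u/2$ the
gradient is $\tfrac\delta4(q_u-2q_v)e_w$. Thus
\begin{equation}\label{eq:second}
\E\bigl[(\eta_v-\tfrac12\eta_u)^3(\eta_w-\tfrac13(\eta_u+\eta_v))\bigr]
=\tfrac14c_0\delta\,(q_u-2q_v),
\end{equation}
and $(u,v,w)$ is compatible if and only if $q_u=2q_v$.

\begin{example}\label{ex:three}
For $q=(2,1,3)$ the only compatible order is $(1,2,3)$, and its DAG is
complete. So $X=\eta$ follows an identifiable LiMIAM. Yet all three variables
pass the first source test exactly. The first choice of DirectLiMIAM is a
three-way tie at the population level, and two of the choices are wrong.
\end{example}

\section{Identification without detectability}\label{sec:ident}

In Example~\ref{ex:three}, a false source is exposed at the next step. We now
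show that in general the outcomes of different source tests need bear no
relation to each other.

\subsection{Which mean-independence statements can hold together}

Fix $\Sigma$. Identify $t\cdot X$ with $t\in\R^p$, so that $\R^p$ carries the
inner product given by $\Sigma$ and $V_S$ is a coordinate subspace. For
subspaces $0\ne U\subseteq V$, consider the statement
\[
\M(U,V):\qquad \E[\,y\cdot X\mid t\cdot X,\ t\in U\,]=0
\quad\text{for all }y\in V^\perp.
\]

\begin{proposition}[Realization]\label{prop:real}
Let $0\ne U_\alpha\subseteq V_\alpha$, $\alpha\in\cA$, be finitely many pairs
of subspaces, and let $\cT\subseteq\cA$. There is a centered law with
covariance $\Sigma$ under which $\M(U_\alpha,V_\alpha)$ holds exactly for
$\alpha\in\cT$ if and only if
\begin{equation}\label{eq:real}
W_\beta:=\bigcap_{\alpha\in\cT:\ U_\alpha\supseteq U_\beta}V_\alpha
\ \not\subseteq\ V_\beta\qquad\text{for every }\beta\notin\cT.
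\end{equation}
Here an empty intersection is $\R^p$. The law can be chosen to have a
positive continuous density and finite moments of all orders.
\end{proposition}

\begin{proof}
After a linear change of coordinates, $\Sigma=I$. Let $\varphi$ be the
characteristic function of $X$. By \eqref{eq:fourier}, $\M(U,V)$ holds if and
only if the real and imaginary parts of $\nabla\varphi(t)$ lie in $V$ for all
$t\in U$. The statements in $\cT$ force these parts into $W_\beta$ for
$t\in U_\beta$. So \eqref{eq:real} is necessary.

Conversely, assume \eqref{eq:real}. For each $\beta\notin\cT$, choose
$y_\beta\in W_\beta\setminus V_\beta$. Choose also a nonzero
$t_\beta\in U_\beta$ that lies in no $U_\alpha$ with
$U_\alpha\not\supseteq U_\beta$. This is possible because $U_\beta$ is not a
finite union of proper subspaces. Rescale the $t_\beta$ to have distinct
norms. For small $r>0$, the closed balls of radius $r$ about the points
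$\pm t_\beta$ are disjoint and avoid the origin, and those about
$\pm t_\beta$ avoid every $U_\alpha\not\supseteq U_\beta$. Let $\chi$ be a
smooth function with $\chi(0)=1$ that vanishes on $[r^2,\infty)$, and put
\[
k_\beta(t)=y_\beta\cdot(t-t_\beta)\ \chi(\|t-t_\beta\|^2),\qquad
h_\beta(t)=k_\beta(t)+k_\beta(-t).
\]
Then $h_\beta$ is the Fourier transform of a real even Schwartz function
$g_\beta$. All moments of $g_\beta$ vanish, since $h_\beta=0$ near the
origin. Define
\[
\rho(x)=e^{-\|x\|^2}+\sum_{\beta\notin\cT}\max_{\|z\|=\|x\|}|g_\beta(z)|,
\qquad
f=\frac{\rho+\sum_{\beta\notin\cT}g_\beta}{\int\rho}.
\]
This is a positive continuous density with the moments of the radial density
$\rho/\int\rho$. It has mean zero and covariance $\sigma^2I$ for some
$\sigma>0$. Its characteristic function $\varphi$ is proportional to
$\widehat\rho+\sum h_\beta$, and $\nabla\widehat\rho(t)$ is a multiple of
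$t$.

Let $\alpha\in\cT$ and $t\in U_\alpha$. If $t$ lies in the ball about
$t_\beta$, then $U_\beta\subseteq U_\alpha$. The gradient
$\nabla h_\beta(t)$ is then a combination of $y_\beta\in V_\alpha$ and
$t-t_\beta\in U_\alpha$. The ball about $-t_\beta$ is symmetric, and
$\nabla h_\beta$ vanishes outside the two balls. Hence
$\nabla\varphi(t)\in V_\alpha$. For $\beta\notin\cT$, we have
$\nabla h_\beta(t_\beta)=y_\beta$, so
$\nabla\varphi(t_\beta)\notin V_\beta$. Dividing the random vector by
$\sigma$ gives covariance $I$ and changes none of the statements.
\end{proof}

\subsection{Compatible orders and the number of source tests}

Call $\Sigma$ \emph{dense} if no coefficient vanishes in the regression of
any variable on any set of other variables. Almost every $\Sigma$ is dense.
An example is $I+\mathbf 1\mathbf 1^\top$, for which the coefficients on a
set $S$ equal $1/(|S|+1)$. For dense $\Sigma$, distinct orders give distinct
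complete DAGs. The compatible orders then correspond exactly to the
representations of $X$ that satisfy Assumption~\ref{ass:limiam}.

We let a source test return more than a yes or no. A \emph{query} at $(S,j)$
returns the law of $R_{j\mid S}$ and all the regression functions
$\E[R_{i\mid S\cup j}\mid R_{j\mid S}=\cdot\,]$. Together with $\Sigma$,
this determines the population kernel, series and moment scores of
\citet[Section~4]{MRSZ2026} at that step.

\begin{lemma}\label{lem:steps}
Let $\Sigma$ be dense and let $\cA$ be the set of steps $(S,j)$ with
$|S|\le p-2$. For every $\cT\subseteq\cA$ there is a centered law with
covariance $\Sigma$ whose passing steps in $\cA$ are exactly $\cT$. These
laws can be chosen so that the answer to a query at a step depends only on
whether that step belongs to $\cT$.
\end{lemma}

\begin{proof}
The step $\alpha=(S,j)$ passes if and only if $\M(U_\alpha,V_{S\cup j})$
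holds, where $U_\alpha$ is the line spanned by $R_{j\mid S}$. Distinct steps
give distinct lines. Indeed, by density, the line determines its support
$S\cup j$. If two different steps $(S,j)$ and $(S',j')$ gave the same line,
it would be orthogonal to $V_S+V_{S'}=V_{S\cup j}$, which contains it. So
$W_\beta=\R^p$ in \eqref{eq:real}, and Proposition~\ref{prop:real} applies.

For the last claim, carry out the construction once for $\cT=\varnothing$,
with $r$ so small that the balls of each step avoid the lines of all other
steps, including the trivial ones. Keep the resulting $\rho$ and $g_\beta$.
For general $\cT$, use the density
$(\rho+\sum_{\beta\notin\cT}g_\beta)/\int\rho$, rescaled by the common
$\sigma$. The restrictions of $\varphi$ and $\nabla\varphi$ to $U_\alpha$
then depend only on whether $\alpha\in\cT$. By uniqueness of Fourier
transforms, they determine the answer to the query.
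\end{proof}

A set $\cP$ of orders is \emph{closed under splicing} if
$(\pi_1,\dots,\pi_k,\sigma_{k+1},\dots,\sigma_p)\in\cP$ whenever
$\pi,\sigma\in\cP$ and $S^\pi_k=S^\sigma_k$.

\begin{theorem}[Sets of compatible orders]\label{thm:splice}
Let $\Sigma$ be dense. A set $\cP$ is the set of compatible orders of some
centered law with covariance $\Sigma$ if and only if it is closed under
splicing.
\end{theorem}

\begin{proof}
Each step of a spliced order is a step of $\pi$ or of $\sigma$, which gives
necessity. For sufficiency, apply Lemma~\ref{lem:steps} to the steps used by
members of $\cP$. Every member of $\cP$ is then compatible. Let $\tau$ be
any compatible order. Its first step is used by a member of $\cP$. Suppose
that $\pi\in\cP$ agrees with $\tau$ in the first $k\le p-2$ positions. Some
$\sigma\in\cP$ uses the step $(S^\tau_k,\tau_{k+1})$, and splicing $\pi$ with
$\sigma$ gives agreement in $k+1$ positions. By induction, $\tau\in\cP$.
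\end{proof}

\begin{theorem}[Number of source tests]\label{thm:tests}
Let $p\ge4$ and let $\Sigma$ be dense and known. Suppose that an adaptive
randomized procedure makes at most $Q$ queries. Suppose that it finds the
causal order with probability at least $2/3$ for every LiMIAM with covariance
$\Sigma$ that has exactly one compatible order. Then
\[
Q\ \ge\ \frac{(p-2)\,2^{p}}{24}-1.
\]
On the other hand, $p2^{p-1}$ queries always suffice.
\end{theorem}

\begin{proof}
There are $p2^{p-1}$ steps in total, which gives the upper bound. For the
lower bound, put $J=[p-2]$, $u=p-1$ and $v=p$. With $S$ ranging over subsets
of $J$, let $\cT_0$ consist of the nontrivial steps in the following list:
\begin{enumerate}
\item[(a)] $(S,j)$, where $j\in J$ exceeds every element of $S$;
\item[(b)] $(S,u)$, where $|J\setminus S|$ is odd;
\item[(c)] $(S\cup u,v)$, where $|J\setminus S|$ is even;
\item[(d)] $(S\cup u\cup v,\ \min(J\setminus S))$, where $S\ne J$.
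\end{enumerate}
Call $(S\cup u,j)$ a \emph{bridge} if $|J\setminus S|$ is odd and
$j\in J\setminus S$. There are $m=(p-2)2^{p-4}$ bridges. For each bridge
$\beta$, take the law from Lemma~\ref{lem:steps} with
$\cT=\cT_0\cup\{\beta\}$.

A compatible order for this law must begin by listing some $S\subseteq J$
increasingly, followed by $u$, with $|J\setminus S|$ odd. The only step that
can pass next is a bridge, so it is $\beta$, and this determines $S$. The
rest of the order is forced by (c) and (d). Thus there is exactly one
compatible order, and different bridges give different orders.

Choose $\beta$ uniformly and fix the random bits of the procedure. Run it on
the law with $\cT=\cT_0$, stopping it if it attempts more than $Q$ queries.
It queries at most $Q$ bridges and outputs at most one order. If $\beta$ is
not among the queried bridges, the run on the law for $\beta$ is identical.
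So the procedure succeeds for at most $Q+1$ values of $\beta$. Averaging over
the random bits gives $(Q+1)/m\ge2/3$.
\end{proof}

\subsection{Sequentially compatible orders}

Call $S$ \emph{linear} if $\E[W\mid X_S]=0$ for every $W\in V_S^\perp$. For
nonempty $S$ this is $\M(V_S,V_S)$, and it says that $\E[X\mid X_S]$ is
linear in $X_S$. For a prefix $S$ of $\pi$, the vectors $X_S$ and
$\varepsilon^\pi_S$ generate the same $\sigma$-field, and the later residuals
span $V_S^\perp$. By the tower property, $\pi$ is sequentially compatible if
and only if all its prefixes are linear.

A \emph{convex geometry} is a family $\cF$ of subsets of $[p]$ that contains
$\varnothing$ and $[p]$, is closed under intersection, and in which every
$S\ne[p]$ has an extension $S\cup j\in\cF$ with $j\notin S$
\citep{EJ1985}. The complements of its members form an antimatroid. Its
\emph{chains} are the orders with all prefixes in $\cF$.

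\begin{theorem}[Sets of sequentially compatible orders]\label{thm:convex}
Let $\Sigma$ be positive definite. A nonempty set $\cP$ is the set of
sequentially compatible orders of some centered law with covariance $\Sigma$
if and only if it is the set of chains of a convex geometry.
\end{theorem}

\begin{proof}
If $S$ and $T$ are linear, then so is $S\cap T$. This follows from
$V_{S\cap T}^\perp=V_S^\perp+V_T^\perp$ and the tower property. Let $\cF$ be
the family of prefixes of sequentially compatible orders. Its chains are
exactly these orders, and only closure under intersection needs proof. Let
$S$ and $T$ be prefixes of sequentially compatible orders $\pi$ and $\sigma$.
List $S$ in the order $\sigma$, and then $[p]\setminus S$ in the order $\pi$.
Each prefix of the new order has the form $S\cap S^\sigma_k$ or $S^\pi_k$, so
it is linear. One of these prefixes is $S\cap T$.

Conversely, let $\cF$ be any family that contains $\varnothing$ and $[p]$ and
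is closed under intersection. Apply Proposition~\ref{prop:real} to the pairs
$(V_S,V_S)$ with $S\ne\varnothing$, taking
$\cT=\cF\setminus\{\varnothing\}$. For $S\notin\cF$, the intersection in
\eqref{eq:real} is $V_{\bar S}$, where $\bar S\supsetneq S$ is the smallest
member of $\cF$ containing $S$. So some law has $\cF$ as its family of linear
sets.
\end{proof}

\begin{remark}\label{rem:false}
False sources persist under the sequential condition. The last paragraph
realizes $\cF=\{\varnothing,\{1\},\{3\},\{1,2\},\{1,2,3\}\}$. Here variable
$3$ passes the source test, although $(1,2,3)$ is the only sequentially
compatible order.
\end{remark}

\section{Hardness with a constant margin}\label{sec:hard}

Theorem~\ref{thm:tests} concerns one type of procedure, and it does not
control how strongly wrong orders fail. We now remove both limitations, at
the price of a complexity assumption.

\subsection{Well-separated models}

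Define the score of a step and of an order by
\[
s(S,j)=\max_{i\notin S\cup j}\bigl|\E[R_{j\mid S}^3\,R_{i\mid S\cup j}]\bigr|,
\qquad s(\pi)=\max_k s(S^\pi_{k-1},\pi_k),
\]
where an empty maximum is zero. Up to the factor $\E[R_{j\mid S}^2]$, the
expectation is the score $S^{(4)}_{ij}$ of \citet{MRSZ2026} after $S$ has
been removed. Compatible orders have score zero.

\begin{definition}\label{def:class}
For $K\ge1$, let $\cC_K$ be the class of centered laws, in any dimension $p$,
such that:
\begin{enumerate}
\item[(i)] $|X_i|\le K$ for all $i$, and the eigenvalues of $\Sigma$ lie in
$[1/K,K]$;
\item[(ii)] Assumption~\ref{ass:limiam} holds, each node of $\cG$ has at most
seven parents, and each nonzero entry of $B$ has absolute value at least
$1/K$;
\item[(iii)] $s(\pi)\ge1/K$ for every $\pi$ that is not a topological order
of $\cG$.
\end{enumerate}
An algorithm \emph{learns} a class if, given independent samples from any of
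its members, it returns a topological order of $\cG$ with probability at
least $2/3$. Time is counted in bit operations, and samples are read digit by
digit.
\end{definition}

By (iii), the second and fourth moments determine the topological orders of
$\cG$, and hence $B$. Condition (iii) says that a wrong order fails
somewhere. It does not say that it fails at its first wrong step.

\subsection{Encoding ordering constraints}

Name the three coordinates in Lemma~\ref{lem:triple} $a,b,c$. Take $P$ as in
\eqref{eq:P}, with $(q_a,q_b,q_c)=(2,4,1)$ and a fixed rational
$\delta\in(0,\delta_0/8]$. By \eqref{eq:second}, exactly two orders are
compatible with $f_P$:
\[
\text{type 1: }(b,a,c),\qquad\qquad\text{type 2: }(a,c,b).
\]

Let $D_1,D_2$ be loopless digraphs on $[n]$, with in- and out-degrees at most
two in $D_1$ and at most three in $D_2$. Each $g\in[n]$ indexes a
\emph{block} of three nodes $a_g,b_g,c_g$. Let the vectors
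$(\eta_{a_g},\eta_{b_g},\eta_{c_g})$ be independent with density $f_P$. Put
\[
\Gamma(a_g)=\varnothing,\qquad
\Gamma(b_g)=\{a_h:h\to g\text{ in }D_1\},\qquad
\Gamma(c_g)=\{b_h:h\to g\text{ in }D_2\},
\]
and, for a small constant $\theta>0$, define $p=3n$ variables by
\begin{equation}\label{eq:model}
X_v=\eta_v+\theta\sum_{w\in\Gamma(v)}X_w.
\end{equation}
We also write $\Gamma$ for the zero--one matrix in this system. It satisfies
$\Gamma^3=0$, so
\begin{equation}\label{eq:expand}
X=(I+\theta\Gamma+\theta^2\Gamma^2)\eta.
\end{equation}

Call an order \emph{admissible} if it lists $\Gamma(v)$ before $v$ for all
$v$, and it orders each block by type 1 or type 2. An admissible order
partitions $[n]$ into sets $T_1,T_2$ according to type. Call a partition
\emph{feasible} if the induced digraphs $D_1[T_1]$ and $D_2[T_2]$ are
acyclic.

\begin{lemma}\label{lem:feasible}
A partition arises from an admissible order if and only if it is feasible.
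\end{lemma}

\begin{proof}
In an admissible order, an arc $h\to g$ of $D_1[T_1]$ gives $b_h<a_h<b_g$,
and an arc $h\to g$ of $D_2[T_2]$ gives $b_h<c_g<b_g$. So both digraphs are
acyclic. Conversely, given a feasible partition, list the nodes in four
phases:
\begin{enumerate}
\item all $a_g$ with $g\in T_2$;
\item the pairs $(b_g,a_g)$, along a topological order of $D_1[T_1]$;
\item the pairs $(c_g,b_g)$, along a topological order of $D_2[T_2]$;
\item all $c_g$ with $g\in T_1$.
\end{enumerate}
Each block has the required type. The $a$-nodes occupy phases 1 and 2, the
$b$-nodes phases 2 and 3, and the $c$-nodes phases 3 and 4. So the constraints
from $\Gamma$ hold across phases. Within phases 2 and 3 they hold by the
choice of topological orders.
\end{proof}

\begin{lemma}[Constant margin]\label{lem:margin}
There are a rational $\theta\in(0,1/6]$ and a constant $\gamma>0$,
independent of $n,D_1,D_2$, such that $s(\pi)\ge\gamma$ for every order $\pi$
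that is not admissible.
\end{lemma}

\begin{proof}
Call $S$ \emph{closed} if $\Gamma(v)\subseteq S$ for all $v\in S$. For closed
$S$, the space $V_S$ is spanned by the $\eta_v$ with $v\in S$. Let $\zeta_w$
be the projection of $\eta_w$ onto $V_S^\perp$. As the blocks are
independent, $\zeta_w$ involves only the block of $w$. It is zero for
$w\in S$, and otherwise has one of the forms in \eqref{eq:res}.

Consider a step $(S,v)$ with $S$ closed, and write $R=R_{v\mid S}$. For
$W\in V_{[p]}$, let $W^\perp$ be its projection onto $V_{S\cup v}^\perp$, and
put $L(W)=\E[R^3W^\perp]$. Then $L$ is linear and $|L(X_i)|\le s(S,v)$ for
all $i$. By \eqref{eq:model},
\begin{equation}\label{eq:L}
|L(\eta_w)|\le(1+3\theta)\,s(S,v)\le2\,s(S,v)\qquad\text{for all }w.
\end{equation}

\smallskip\noindent\emph{Case 1: $\pi$ does not list $\Gamma(v)$ before $v$
for some $v$.}
Take the first such $v$. Its set $S$ of predecessors is closed. Choose
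$w\in\Gamma(v)\setminus S$. By \eqref{eq:expand},
\[
R=\zeta_v+\theta\sum_{u\in\Gamma(v)}\zeta_u+\theta^2Z,
\]
where $Z$ is a sum of at most six of the $\zeta$'s. All these variables are
bounded by an absolute constant, so the implied constants below are absolute.
The node $v$ and the nodes of $\Gamma(v)$ lie in distinct blocks. Therefore
$\eta_w^\perp=\zeta_w-\lambda R$, with
\[
\lambda=\frac{\E[\zeta_wR]}{\E[R^2]}
=\theta\,\frac{\E[\zeta_w^2]}{\E[\zeta_v^2]}+O(\theta^2).
\]
Since $R$ and $\eta_w^\perp$ are centered and uncorrelated,
\[
L(\eta_w)=\cum(R,R,R,\eta_w^\perp)=\cum(R,R,R,\zeta_w)-\lambda\,\kappa_4(R).
\]
By independence, only the part of $R$ in the block of $w$ contributes to
$\cum(R,R,R,\zeta_w)$. That part is $O(\theta)$, so this cumulant is
$O(\theta^3)$. Also $\kappa_4(R)=\kappa_4(\zeta_v)+O(\theta)$. Now
Lemma~\ref{lem:triple}(i) gives
\[
L(\eta_w)\ \ge\ \tfrac12\theta\,\E[\zeta_w^2]\,\E[\zeta_v^2]-O(\theta^2)
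\ \ge\ \tfrac89\theta-O(\theta^2).
\]
Fix $\theta$ so that the right side is at least $\theta/2$. Then
$s(S,v)\ge\theta/4$ by \eqref{eq:L}.

\smallskip\noindent\emph{Case 2: $\pi$ lists $\Gamma(v)$ before $v$ for all
$v$.}
Every prefix is closed, and some block is listed in an order $(u,v,w)$ with
$q_u\ne2q_v$. At the step $(S,v)$ we have $R=\eta_v-\frac12\eta_u$ and
$\eta_w^\perp=\eta_w-\frac13(\eta_u+\eta_v)$. By \eqref{eq:second} and
\eqref{eq:L}, $s(S,v)\ge c_0\delta/8$.
\end{proof}

\begin{lemma}\label{lem:class}
There is an absolute constant $K_1$ with the following property. If exactly
one partition is feasible, then the law of $X$ belongs to $\cC_{K_1}$. Its
disturbances split into mutually independent triples, and the topological
orders of its DAG are exactly the admissible orders.
\end{lemma}

\begin{proof}
Let $\pi$ be admissible. Its prefixes are closed, so the coordinates of
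$\varepsilon=\varepsilon^\pi$ are the within-block residuals \eqref{eq:res}.
Thus $\varepsilon=(I-C)\eta$, where $C$ is block diagonal, has nonzero
entries $1/2$ and $1/3$, and depends only on the partition. Since
$\eta=(I-\theta\Gamma)X$, all admissible orders give the same matrix
\[
B=C+\theta\Gamma-\theta C\Gamma.
\]
In row $v$, the three terms are supported on the earlier members $u$ of the
block of $v$, on $\Gamma(v)$, and on the sets $\Gamma(u)$, respectively.
These sets are disjoint, because $\Gamma(b_g)$ consists of $a$-nodes,
$\Gamma(c_g)$ consists of $b$-nodes, and neither meets block $g$. So nothing
cancels. Each row has at most $2+2+3=7$ nonzero entries, each of absolute
value at least $\theta/3$. The DAG $\cG$ contains the arcs given by $\Gamma$
and totally orders each block. Its topological orders are therefore the
admissible orders, and Lemma~\ref{lem:margin} gives condition (iii).

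Suppose that $j\ne i$ is not an ancestor of $i$. If the two nodes lie in
different blocks, then $\varepsilon_i$ and $\varepsilon_j$ are independent.
Otherwise $j$ follows $i$ in an order of their block that is compatible with
$f_P$. In both cases $\E[\varepsilon_j\mid\varepsilon_i]=0$, which gives (ii).
Finally, $X$ is bounded by \eqref{eq:expand}. The eigenvalues of $\Sigma_0$
lie in $[1,4]$ and $\|\theta\Gamma\|\le3\theta\le1/2$, which gives (i).
\end{proof}

\subsection{The lower bound}

Let \emph{Unique 3-SAT} be the problem of finding the satisfying assignment
of a 3-CNF formula that has exactly one. The \emph{randomized exponential
time hypothesis} states that, for some $\epsilon>0$, 3-SAT on $k$ variables
has no randomized algorithm with time $O(2^{\epsilon k})$. We use three
published facts.
\begin{enumerate}
\item[(F1)] If Unique 3-SAT has a randomized polynomial-time algorithm, then
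$\mathrm{NP}=\mathrm{RP}$ \citep{VV1986}.
\item[(F2)] If Unique 3-SAT has a randomized $O(2^{\epsilon k})$ algorithm
for every $\epsilon>0$, then so does 3-SAT \citep{CIKP2008}.
\item[(F3)] For every $\epsilon>0$, a 3-CNF formula on $k$ variables can be
written, in time $2^{\epsilon k}\mathrm{poly}(k)$, as a disjunction of at
most $2^{\epsilon k}$ such formulas on the same variables, each with
$O_\epsilon(k)$ clauses \citep{IPZ2001}.
\end{enumerate}

\begin{theorem}[Hardness of recovery]\label{thm:hard}
There is an absolute constant $K$ with the following property. Consider the
laws in $\cC_K$ whose disturbances split into mutually independent triples.
\begin{enumerate}
\item[(i)] No randomized algorithm learns this class in time polynomial in
$p$, unless $\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] Under the randomized exponential time hypothesis, there is $c>0$
such that no randomized algorithm learns it in time $O(2^{cp})$.
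\end{enumerate}
Both statements remain true for the subclass satisfying
Assumption~\ref{ass:detect}.
\end{theorem}

\begin{proof}
Take a formula with $m$ clauses. Repeat literals so that each clause has
exactly three. For a variable $x$ with $r$ occurrences, create a path of $2r$
blocks labeled alternately $x$ and $\neg x$. Join consecutive blocks by arcs
in both directions, in both $D_1$ and $D_2$. Assign to the $l$th occurrence
of $x$ whichever of the blocks $2l-1$ and $2l$ carries the literal that
occurs. For each clause, add to $D_2$ a directed triangle on its three
assigned blocks. These triangles are vertex-disjoint. The degree bounds hold,
and $p=18m$.

In a feasible partition, consecutive blocks of a path have different types,
since otherwise they form a cycle in $D_1[T_1]$ or $D_2[T_2]$. Such
alternating partitions correspond bijectively to truth assignments, with
$T_1$ the set of blocks whose label is true. For an alternating partition,
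$D_1[T_1]$ has no arcs and $D_2[T_2]$ has only arcs of the triangles. So it
is feasible exactly when no clause has all its literals false. Feasible
partitions thus correspond bijectively to satisfying assignments.

If the formula has exactly one satisfying assignment, then
Lemma~\ref{lem:class} places the law of $X$ in the class. The assignment can
be read from any topological order, since $g\in T_1$ exactly when $b_g$
precedes $a_g$.

We can sample from this law without knowing the assignment. Up to
normalization, $f_P$ is a fixed polynomial with rational coefficients on a
fixed ellipsoid, and \eqref{eq:expand} is an explicit rational map. A learner
with running time $T$ reads at most $T$ digits. Rejection sampling on a dyadic
grid with $\mathrm{poly}(T,p)$ bits of precision generates these digits to
total variation error $1/10$, in time $\mathrm{poly}(T,p)$. We stop the
learner after $T$ operations, check the assignment, and repeat to reduce the
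error probability. Hence Unique 3-SAT with $m$ clauses is solved in time
$\mathrm{poly}(T(18m),m)$. Now (F1) gives (i).

For (ii), suppose that an $O(2^{cp})$ learner exists for every $c>0$. Fix
$\epsilon>0$ and apply (F3) to a formula with exactly one satisfying
assignment. At least one of the resulting formulas has this assignment as its
only solution, and each gives $p=O_\epsilon(k)$. Running the reduction on all
of them, with $c$ small enough, takes time $O(2^{3\epsilon k})$. By (F2), the
hypothesis fails.

The last claim is proved in Appendix~\ref{app:proofs} by a small perturbation
of $P$.
\end{proof}

\begin{remark}
The reduction knows the density of $X$. So (i) and (ii) also hold for
algorithms that are given the system \eqref{eq:model} exactly. The last claim
of the theorem concerns only algorithms that work from samples. It shows that
detectability must hold with a quantitative margin if it is to give a uniform
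polynomial-time guarantee.
\end{remark}

\section{Algorithms without detectability}\label{sec:alg}

Put $Y=\Sigma^{-1}X$, and for $i\notin S$ define
\[
\Delta(i,S)=\max_{j,k,l\in S}\bigl|\E[Y_iX_jX_kX_l]\bigr|.
\]
Both $s$ and $\Delta$ can be estimated uniformly on $\cC_K$. By Hoeffding's
inequality, $O(K^8\xi^{-2}\log p)$ samples estimate all second and fourth
moments to within $\xi$, with probability at least $2/3$. Every principal
submatrix of $\Sigma$ has an inverse of norm at most $K$. If
$\xi\le1/(2Kp)$, its estimated inverse therefore has error at most $2K^2p\xi$
in operator norm. Each expectation in $s$ and $\Delta$ is a sum of
polynomially many products, of bounded length, of moments and entries of such
inverses. Thus $\mathrm{poly}(p,K,1/\tau)$ samples give plug-in estimates
such that, with probability at least $2/3$,
\begin{equation}\label{eq:uniform}
|\widehat s(S,j)-s(S,j)|\le\tau,\qquad
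|\widehat\Delta(i,S)-\Delta(i,S)|\le\tau\qquad\text{for all }S,i,j.
\end{equation}

Dynamic programming over subsets, as in \citet{KS2004}, now matches
Theorem~\ref{thm:hard}(ii) up to the constant in the exponent.

\begin{proposition}\label{prop:dp}
The class $\cC_K$ can be learned from $\mathrm{poly}(p,K)$ samples in time
$2^p\,\mathrm{poly}(p,K)$.
\end{proposition}

\begin{proof}
Take $\tau=1/(3K)$. Search for a path from $\varnothing$ to $[p]$ that uses
only steps with $\widehat s\le\tau$. On the event \eqref{eq:uniform}, every
topological order is such a path. Every such path has score at most
$2\tau<1/K$, and so is a topological order.
\end{proof}

Under the sequential condition no search is needed. The reason is that the
conditions can be written in terms of $Y$, which does not depend on the
order.

\begin{lemma}[Sink identity]\label{lem:sink}
Let $X$ be centered with positive definite covariance. An order $\pi$ is
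sequentially compatible if and only if
$\E[Y_{\pi_k}\mid X_{S^\pi_{k-1}}]=0$ for all $k$. If such an order exists,
then every nonempty $S\subseteq[p]$ contains an $i$ with
\begin{equation}\label{eq:sink}
\E[Y_i\mid X_{S\setminus i}]=0.
\end{equation}
\end{lemma}

\begin{proof}
Since $\E[YX^\top]=I$, the $Y_i$ with $i\notin S$ form a basis of
$V_S^\perp$. So $S$ is linear if and only if $\E[Y_i\mid X_S]=0$ for all
$i\notin S$. Apply this to all prefixes of $\pi$. For each $i$, the condition
for the longest prefix without $i$ implies the others by the tower property.
This proves the first claim. For the second, let $i$ be the last element of
$S$ in $\pi$ and use the tower property again.
\end{proof}

So, whenever a sequentially compatible order exists, one can be built from
the end by repeatedly removing any $i$ that satisfies \eqref{eq:sink}. This
takes at most $p(p+1)/2$ population tests and needs no genericity. These
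tests condition on many variables at once. Algorithm~\ref{alg:sink} replaces
them by fourth moments.

\begin{algorithm}[ht]
\caption{Sink removal under sequential mean independence}\label{alg:sink}
\begin{algorithmic}[1]
\Require independent samples of $X\in\R^p$
\Ensure an order $\pi$
\State estimate $\E[Y_iX_jX_kX_l]$ for all $i,j,k,l$
\State $S\gets[p]$
\For{$r=p,p-1,\dots,1$}
\State $\pi_r\gets\argmin_{i\in S}\widehat\Delta(i,S\setminus i)$
\Comment{break ties arbitrarily}
\State $S\gets S\setminus\pi_r$
\EndFor
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery under the sequential condition]\label{thm:sink}
With $\mathrm{poly}(p,K)$ samples and time, Algorithm~\ref{alg:sink} learns
the laws in $\cC_K$ that have a sequentially compatible order. These include
all laws in $\cC_K$ whose disturbances split into mutually independent groups
of size at most two.
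\end{theorem}

\begin{proof}
Work on the event \eqref{eq:uniform}. By Lemma~\ref{lem:sink}, at each
iteration some $i$ has $\Delta(i,S\setminus i)=0$. Hence the output satisfies
$\Delta(\pi_r,S^\pi_{r-1})\le2\tau$ for all $r$.

Let $(S,j)$ be a step of $\pi$ and let $i\notin S\cup j$. Write
\[
R_{j\mid S}=\sum_{k\in S\cup j}t_kX_k,\qquad
R_{i\mid S\cup j}=\sum_{m\notin S\cup j}d_mY_m.
\]
The first residual has variance at most $K$, so $\|t\|_2\le K$ and
$\|t\|_1\le K\sqrt p$. Also $|d_m|=|\E[R_{i\mid S\cup j}X_m]|\le K$. Every
$m\notin S\cup j$ comes after all of $S\cup j$ in $\pi$. Expanding the
product gives
\[
s(S,j)\le pK\,(K\sqrt p)^3\cdot2\tau.
\]
For $\tau=1/(4K^5p^{5/2})$ we obtain $s(\pi)<1/K$, so $\pi$ is a topological
order.

Finally, suppose that the groups have size at most two, and fix a topological
order. Conditioning $\varepsilon_j$ on all earlier disturbances reduces, by
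independence, to conditioning on at most one of them. The conditional mean is
then zero by Assumption~\ref{ass:limiam}.
\end{proof}

\section{Conclusion}

Identifiability of a LiMIAM does not imply that its causal order can be found
efficiently, even when all wrong orders fail by a constant. Within the class
$\cC_K$, dependence inside triples of disturbances already makes recovery
NP-hard, while sequential mean independence keeps it polynomial. When the
sequential condition is credible, as for disturbances with zero conditional
mean and past-dependent volatility, sink removal has a guarantee that source
removal lacks.

Two questions remain open. Our hard instances are symmetric and are separated
by fourth moments, and we have not treated a margin in third moments. The
lower bounds are also worst-case. It would be useful to know how large a
random perturbation of the disturbance law must be before source removal
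succeeds with polynomially many samples.

\begin{thebibliography}{99}

\bibitem[Calabro et~al.(2008)]{CIKP2008}
C.~Calabro, R.~Impagliazzo, V.~Kabanets, and R.~Paturi.
The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs.
\emph{J. Comput. System Sci.}, 74, 2008.

\bibitem[Chickering(1996)]{Chickering1996}
D.~M. Chickering. Learning Bayesian networks is NP-complete.
In \emph{Learning from Data}. Springer, 1996.

\bibitem[Chickering et~al.(2004)]{CHM2004}
D.~M. Chickering, D.~Heckerman, and C.~Meek.
Large-sample learning of Bayesian networks is NP-hard.
\emph{J. Mach. Learn. Res.}, 5, 2004.

\bibitem[Edelman and Jamison(1985)]{EJ1985}
P.~H. Edelman and R.~E. Jamison. The theory of convex geometries.
\emph{Geom. Dedicata}, 19, 1985.

\bibitem[Impagliazzo et~al.(2001)]{IPZ2001}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. System Sci.}, 63, 2001.

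\bibitem[Kagan et~al.(1973)]{KLR1973}
A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao.
\emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem[Koivisto and Sood(2004)]{KS2004}
M.~Koivisto and K.~Sood.
Exact Bayesian structure discovery in Bayesian networks.
\emph{J. Mach. Learn. Res.}, 5, 2004.

\bibitem[Lawler(1973)]{Lawler1973}
E.~L. Lawler. Optimal sequencing of a single machine subject to precedence
constraints. \emph{Management Sci.}, 19, 1973.

\bibitem[Mesters and Zwiernik(2024)]{MZ2024}
G.~Mesters and P.~Zwiernik. Non-independent components analysis.
\emph{Ann. Statist.}, 52, 2024.

\bibitem[Mesters et~al.(2026)]{MRSZ2026}
G.~Mesters, A.~Ribot, A.~Seigal, and P.~Zwiernik.
Causal discovery under mean independence and linearity.
arXiv:2605.04381, 2026.

\bibitem[Papadimitriou(1979)]{Papadimitriou1979}
C.~H. Papadimitriou. The serializability of concurrent database updates.
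\emph{J. ACM}, 26, 1979.

\bibitem[Peters et~al.(2014)]{Peters2014}
J.~Peters, J.~M. Mooij, D.~Janzing, and B.~Sch\"olkopf.
Causal discovery with continuous additive noise models.
\emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem[Ribot et~al.(2025)]{RSZ2025}
A.~Ribot, A.~Seigal, and P.~Zwiernik.
Beyond independent component analysis: identifiability and algorithms.
arXiv:2510.07525, 2025.

\bibitem[Schultheiss and B\"uhlmann(2023)]{SB2023}
C.~Schultheiss and P.~B\"uhlmann.
Ancestor regression in linear structural equation models.
\emph{Biometrika}, 110, 2023.

\bibitem[Shah et~al.(2026)]{SBM2026}
U.~Shah, P.~Birmpa, and R.~Morrison.
Learning non-Gaussian SEMs with conditional risk, and why the direction of
recursion matters. arXiv:2610.14246, 2026.

\bibitem[Shimizu et~al.(2006)]{Shimizu2006}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen.
A linear non-Gaussian acyclic model for causal discovery.
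\emph{J. Mach. Learn. Res.}, 7, 2006.

\bibitem[Shimizu et~al.(2011)]{Shimizu2011}
S.~Shimizu, T.~Inazumi, Y.~Sogawa, A.~Hyv\"arinen, Y.~Kawahara, T.~Washio,
P.~O. Hoyer, and K.~Bollen.
DirectLiNGAM: a direct method for learning a linear non-Gaussian structural
equation model. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem[Valiant and Vazirani(1986)]{VV1986}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoret. Comput. Sci.}, 47, 1986.

\bibitem[Wang and Drton(2020)]{WD2020}
Y.~S. Wang and M.~Drton.
High-dimensional causal discovery under non-Gaussianity.
\emph{Biometrika}, 107, 2020.

\bibitem[Zhao et~al.(2022)]{ZHW2022}
R.~Zhao, X.~He, and J.~Wang.
Learning linear non-Gaussian directed acyclic graph with diverging number of
nodes. \emph{J. Mach. Learn. Res.}, 23, 2022.

\end{thebibliography}

\appendix

\section{Omitted proofs}\label{app:proofs}

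\begin{proof}[Proof of Lemma~\ref{lem:triple}]
The function $\psi$ is four times continuously differentiable and is
supported on $\cE$. For small $\delta_0$ we have
$|P(\partial)\psi|\le1_{\cE}$, so $f_P\ge0$. Integration by parts shows that
$P(\partial)\psi$ integrates to zero against polynomials of degree at most
three. So $f_P$ is a density with the mean and covariance of the uniform law
on $\cE$.

The uniform law on the ball of radius $\sqrt5$ in $\R^3$ has covariance $I$
and fourth moment $15/7$ in every unit direction. Hence the uniform law on
$\cE$ has covariance $\Sigma_0$, and its fourth cumulant in direction $t$ is
$-\frac67(t^\top\Sigma_0t)^2$. Continuity in $P$ and compactness of the unit
sphere give (i), after decreasing $\delta_0$.

For (ii), the characteristic function of $\eta$ is
\[
\varphi(t)=\varphi_0(t)+P(t)\,\omega(t),
\]
where $\varphi_0$ is that of the uniform law and
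$\omega=\widehat\psi/\vol(\cE)$. Both $\varphi_0$ and $\omega$ are smooth and
constant on the level sets of $t^\top\Sigma_0t$, and $\omega(0)>0$. If
$t^\top\Sigma_0y=0$, their derivatives in direction $y$ vanish along the line
$\R t$. Therefore, for all $z\in\R$,
\[
\mathrm{i}\,\E[(y\cdot\eta)e^{\mathrm{i}z\,t\cdot\eta}]
=\partial_y\varphi(zt)=z^3\,\omega(zt)\,\partial_yP(t).
\]
The coefficient of $z^3$ on the left is
$\frac16\E[(t\cdot\eta)^3(y\cdot\eta)]$, which gives the moment identity with
$c_0=6\omega(0)$. The right side vanishes identically if and only if
$\partial_yP(t)=0$. Now apply \eqref{eq:fourier}.
\end{proof}

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:hard}]
Fix an instance with exactly one feasible partition. In a block whose order
in $\cG$ is $(u,v,w)$, replace $P$ by $P+\tau P'$, where $\tau>0$ is small and
\[
P'(t)=t_v^2(2t_u+t_v)^2+t_w^4.
\]
The gradient of $P'$ vanishes at $e_u$ and at $e_v-e_u/2$, so $(u,v,w)$
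remains compatible. The covariance is unchanged, so
Assumption~\ref{ass:limiam} holds with the same $B$. Case~1 of
Lemma~\ref{lem:margin} uses only the covariance, the bounded support and
Lemma~\ref{lem:triple}(i), and is unaffected. For small $\tau$, the bound in
Case~2 is at worst halved. The perturbed law thus lies in $\cC_{2K_1}$, and
its disturbances still split into independent triples.

Within the block, three steps now fail. The derivative of $P'$ at $e_v$ in
direction $e_w-e_v/2$ is $-2$, and so is its derivative at $e_w$ in direction
$e_v-e_w/2$. The gradient of $P$ vanishes at both points. By
Lemma~\ref{lem:triple}(ii), the steps $(\varnothing,v)$ and $(\varnothing,w)$
fail. The step $(\{u\},w)$ fails for small $\tau$, because $q_u=2q_v\ne2q_w$.

Let $S$ be closed under taking parents in $\cG$, and let $j\notin S$ have a
parent outside $S$. The set $S$ is closed in the sense of
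Lemma~\ref{lem:margin}, and it meets each block in an initial segment. If
$\Gamma(j)\not\subseteq S$, the computation in Case~1 shows that $(S,j)$
fails. Otherwise an earlier member of the block of $j$ lies outside $S$,
since if all of them lay in $S$, so would every parent of $j$. Then
$S\cup j$ is closed, and the test at $(S,j)$ includes one of the three
failing within-block tests. So Assumption~\ref{ass:detect} holds.

A learner for the detectable subclass of $\cC_{2K_1}$ therefore returns a
topological order of $\cG$ with probability at least $2/3$, for all small
$\tau>0$. It uses at most $T(p)$ samples, and their joint law converges in
total variation as $\tau\to0$. Hence it also succeeds with probability at
least $2/3$ at $\tau=0$, and the reduction applies unchanged. This proves the
theorem with $K=2K_1$.
\end{proof}

\end{document}
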